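# A Square-Root Law for Verifying Labeling Rules from Random Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive rule-discovery systems such as Darwin label text by showing an annotator a few sentences that match a candidate rule and asking whether the rule is precise. The approach rests on the belief that one such question is worth many labels. We determine how many, in the following model. The annotator reads $m$ random matching sentences and says YES if at least a fixed fraction $\theta\in(0,1)$ of them are positive. The system uses only this answer.

First, suppose that some online classifier makes at most $M$ mistakes on the labeling. Then every strategy that asks $b$ questions, in any rule language and for any goal, can be simulated to any fixed accuracy with $O\big((b+M)\sqrt{m\log(M+2)}\big)$ labels. Second, every label-based algorithm for a finite class of labelings can be converted into a strategy that asks questions, provided that $\sqrt m$ sentences of each label are known and rules may list sentences explicitly.

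Together these give a square-root law for identifying a labeling from any finite class $\mathcal F$ with such seeds. Let $L=\log_2|\mathcal F|$ and $\lambda=\log(2+L)$. If $Q_1$ is the optimal number of labels and $Q_m$ the optimal number of questions, then
$$\Omega\big(Q_1/\sqrt{m\lambda}+L\big)\ \le\ Q_m\ \le\ O\big(Q_1\sqrt{\lambda/m}+L\big).$$
Each bound is attained by some class. If the system chooses the $m$ displayed sentences instead of sampling them, the optimum becomes $\Theta(Q_1/m+L)$.

## 1 Introduction

Weak supervision replaces hand-labeled examples with labeling rules [24]. Since good rules are hard to write, several systems generate candidates automatically and ask a person only to verify them [7, 12, 19]. Darwin, by Galhotra, Golshan and Tan [12], draws its candidates from an arbitrary context-free rule grammar. It displays a rule with a few matching sentences and receives a YES or a NO. In its experiments, a budget of such questions produces better classifiers than the same budget of actively chosen labels.

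That comparison leaves the central quantity undetermined: how many labels is a question worth? The simulated annotator of [12] knows the exact precision of a rule and compares it with $0.8$. The human annotators saw five sentences. The authors attribute their false YES answers to unlucky samples and note that larger samples help. An annotator who reads $m$ sentences can be replaced by $m$ labels, and a rule that matches a single sentence yields one label. To our knowledge, no general bound between these two was known.

**Example 1.** We are looking for requests for directions among hotel messages, and we believe that $t$ particular messages are negative. To check them all at once, we pad them with messages of known label so that the precision of the resulting rule is just below $0.8$. One unexpected positive moves the precision by about $1/t$, across the threshold. A sample of $m$ sentences resolves differences of about $1/\sqrt m$. One question therefore checks about $\sqrt m$ messages.

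The example concerns one task and one strategy, and there are reasons to expect other tasks to behave differently. A rich grammar allows many other kinds of question. An answer can depend on differences of $1/\sqrt m$ in precision, and estimating a precision that accurately takes about $m$ labels. On the other hand, a label-based learner adapts after every label, so its requests may be hard to pool.

We show that the rate in Example 1 is nevertheless the general one. Our contributions are as follows.

- **From questions to labels (Theorem 1).** Given an online classifier with mistake bound $M$, any $b$ adaptive questions can be simulated to any fixed accuracy with $O((b+M)\sqrt{m\log(M+2)})$ labels. The simulation reproduces the distribution of the whole interaction. It therefore applies to every grammar, traversal and objective, including Darwin's coverage problem. Without a mistake bound, one question costs $O(\sqrt m+m\nu)$ labels at fixed accuracy, where $\nu$ is the error of any available classifier on the sentences that the rule covers (Theorem 2).
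- **From labels to questions (Theorem 3).** Any $q$ adaptive label requests about a member of a finite class can be simulated to any fixed accuracy with $O(q\sqrt{\lambda/m}+L)$ questions. This direction needs $\sqrt m$ seeds of each label and rules that list up to $\sqrt m$ sentences.
- **A tight law (Theorems 4 and 6).** Consider identifying a member of a class with such seeds, when the counting bound $L$ is not the bottleneck. A question is then worth between $\Omega(\sqrt{m/\lambda})$ and $O(\sqrt{m\lambda})$ labels, where $\lambda$ is doubly logarithmic in the size of the class. Both extremes occur.
- **Choosing the sample (Theorem 5).** A system that selects the displayed sentences, and has one seed of each label, gains a factor $\Theta(m)$ until it reaches the counting bound. The square root is caused by random sampling.

The main step is an *exact* simulation of one answer from about $\sqrt m$ labels and a classifier with error about $1/\sqrt m$. Answering from the classifier alone would not do, because its bias accumulates over many questions. We instead absorb the classifier's errors into the annotator's own sampling noise.

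## 2 Preliminaries & Problem Definition

A corpus is a finite set $X$ of sentences with an unknown labeling $f:X\to\{0,1\}$. A *label request* for $x$ returns $f(x)$. A rule matters only through its coverage set, so we represent it by the uniform distribution on that set. More generally, a *question* is any known distribution $\mu$ on $X$. Its *precision* is $\mu(f)=\Pr_{x\sim\mu}[f(x)=1]$.

Fix $\theta\in(0,1)$ and put $a=\min\{\theta,1-\theta\}$. Hidden constants depend only on $\theta$.

**Definition 1 (Annotator).** On question $\mu$, the $m$-sample annotator draws $m$ fresh independent sentences from $\mu$ and answers YES if at least $\theta m$ are positive. A *strategy* is a randomized adaptive algorithm that asks questions and sees only the answers. Its *transcript* consists of its questions, their answers and its output.

A question that covers a single sentence returns the label of that sentence without error.

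**Definition 2 (Online classifier).** An online classifier maintains a function $h:X\to\{0,1\}$. It changes $h$ only when it receives a *correction*, which is a sentence $x$ with $h(x)\ne f(x)$. It has *mistake bound* $M$ if every sequence of corrections has length at most $M$.

If $f$ lies in a finite class $\mathcal F$, the majority vote of the consistent members has $M\le\log_2|\mathcal F|$. If the positives are the union of $k$ out of $N$ rules, Winnow has $M=O(k\log N)$ [21].

**Problem 1 (Worth of a question).** Let $\mathcal F$ be a class of at least two labelings. Let $Q_m(\mathcal F)$ be the least budget of questions with which a strategy identifies every $f\in\mathcal F$ with probability at least $2/3$. Then $Q_1(\mathcal F)$ is the corresponding number of labels. Determine $Q_m$ in terms of $Q_1$.

We write $L=\log_2|\mathcal F|$ and $\lambda=\log(2+L)$. A *seed* is a sentence on which all members of $\mathcal F$ agree. The class is *$s$-seeded* if it has at least $s$ seeds of each label.

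**Tools.** Besides the Hoeffding and Chernoff bounds, we use two published results. An *$x$-coin* shows heads with probability $x$.

**Fact 1 (Huber [17]).** Given $K>1$, $\epsilon\in(0,1)$ and an $x$-coin with unknown $x\le(1-\epsilon)/K$, one can flip an exact $Kx$-coin using at most $9.5K/\epsilon$ flips in expectation.

**Fact 2 (Gilbert and Moore [14]).** For positive weights $w_1,\dots,w_r$ with sum $W$, there is a binary tree with leaves $1,\dots,r$ in this order in which leaf $i$ has depth at most $\log_2(W/w_i)+2$.

Our procedures may run for a long time when a rare bad event occurs. We handle this with a cutoff.

**Lemma 1 (Cutoff).** *Suppose that a procedure $P$ can be coupled with an idealized procedure $P^*$ so that they behave identically with probability at least $1-\delta/2$. Suppose that $P^*$ has expected cost at most $B$. Stop $P$ before its cost exceeds $2B/\delta$. Then its expected cost is at most $2B$, and its output is within total variation distance $\delta$ of that of $P^*$.*

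*Proof.* By Markov's inequality, $P^*$ exceeds the cutoff with probability at most $\delta/2$. This gives the bound on the distance. The runs on which the two procedures agree contribute at most $B$ to the expected cost. The others contribute at most $(\delta/2)(2B/\delta)=B$. ∎

## 3 Converting Between Questions and Labels

Sections 3.1–3.3 replace questions by labels. Section 3.4 goes the other way, and Section 3.5 combines the two directions.

### 3.1 Many Samples from Few Flips

Suppose that a probability $p$ is known to lie in a short interval, and that a coin tells us where in the interval it lies. Then a few flips of this coin yield the sum of many $p$-coins.

**Lemma 2.** *Let $\hat p\in[a/2,1-a/2]$ and $0<\eta\le a/16$ be known, and put $p_\pm=\hat p\pm\eta$. Let $w\in[0,1]$ be unknown and let $p=wp_++(1-w)p_-$. One can sample exactly from $\mathrm{Bin}(m,p)$ with $O(1+m\eta^2)$ expected flips of a $w$-coin.*

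*Proof.* Write $o=p/(1-p)$ and $o_\pm=p_\pm/(1-p_\pm)$ for the odds. Put
$$\kappa=1-\frac{o_-}{o_+}=\frac{2\eta}{p_+(1-p_-)}.$$
Since $p_+(1-p_-)\ge\hat p(1-\hat p)\ge a/4$, we have $2\eta\le\kappa\le8\eta/a\le1/2$. A $\mathrm{Bin}(m,p)$ variable is a sum of $O(1+m\kappa^2)$ independent binomials, each with at most $1/\kappa^2$ trials. It therefore suffices to sample $\mathrm{Bin}(n,p)$ for $n\le1/\kappa^2$ with $O(1)$ expected flips. We use rejection sampling.

*Two cheap coins.* Consider the following experiment. Flip the $w$-coin to choose the type $+$ (heads) or $-$ (tails), and then draw a bit with mean $p_+$ or $p_-$ accordingly. The bit has mean $p$. Direct calculation gives
$$1-\frac{o}{o_+}=\frac{p_+-p}{p_+(1-p)}=\kappa\cdot\frac{(1-w)(1-p_-)}{1-p}=\kappa\Pr[\text{type }-\mid\text{bit }0],$$
$$1-\frac{o_-}{o}=\frac{p-p_-}{p(1-p_-)}=\kappa\cdot\frac{wp_+}{p}=\kappa\Pr[\text{type }+\mid\text{bit }1].$$

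To flip an $(o/o_+)$-coin, return heads at once with probability $1-\kappa$. Otherwise repeat the experiment until the bit is $0$, and return tails exactly when the last type is $-$. An $(o_-/o)$-coin is obtained in the same way from the second identity. Since $p\in[a/4,1-a/4]$, either coin uses at most $4\kappa/a$ flips of the $w$-coin in expectation.

*The sampler.* Let $s_0=\lfloor n\hat p\rfloor$. Propose $s\in\{0,\dots,n\}$ with probability proportional to the known weight
$$e(s)=\begin{cases}\binom ns o_+^{\,s-s_0}&s\ge s_0,\\[2pt]\binom ns o_-^{\,s-s_0}&s\le s_0.\end{cases}$$
If $s\ge s_0$, flip the $(o/o_+)$-coin $s-s_0$ times. Otherwise flip the $(o_-/o)$-coin $s_0-s$ times. Accept if every flip is heads, and start again if not.

In both cases, $e(s)$ times the acceptance probability equals $\binom ns o^{\,s-s_0}$. This is proportional to $\binom ns p^s(1-p)^{n-s}$. The accepted value is therefore exactly $\mathrm{Bin}(n,p)$.

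*The cost.* For $np_++1/\kappa\le s<n$,
$$\frac{e(s+1)}{e(s)}=\frac{n-s}{s+1}\,o_+\le\frac{n(1-p_+)-1/\kappa}{n(1-p_+)}\le1-\frac1{\kappa n}\le1-\kappa.$$
Similarly, $e(s-1)/e(s)\le1-\kappa$ for $1\le s\le np_--1/\kappa$. Because $n\eta\le1/(2\kappa)$, both of these ranges begin within distance $3/(2\kappa)+2$ of $s_0$. Within either range, the further distance is stochastically dominated by a geometric variable of mean at most $1/\kappa$. Hence a proposal satisfies
$$\mathbb E|s-s_0|\le\frac5{2\kappa}+2\le\frac4\kappa.$$

One trial thus uses at most $16/a$ flips of the $w$-coin in expectation. Both cheap coins show heads with probability at least $1-\kappa$. By Jensen's inequality, a trial accepts with probability at least $(1-\kappa)^{4/\kappa}\ge4^{-4}$. Wald's identity now gives $O(1)$ expected flips in total. ∎

### 3.2 Answering One Question

A good classifier supplies both the short interval and the coin.

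**Lemma 3.** *Let $0<\eta\le a/16$, and let $h$ be a known function with $\Pr_{x\sim\mu}[h(x)\ne f(x)]\le\eta/2$. Then the annotator's answer to $\mu$ can be sampled exactly with $O(1/\eta+m\eta)$ expected labels.*

*Proof.* Let $p=\mu(f)$. The value $\hat p=\mu(h)$ can be computed without labels. Define
$$\Delta_+=\Pr_\mu[f=1,\ h=0],\qquad\Delta_-=\Pr_\mu[f=0,\ h=1].$$
Then $p=\hat p+\Delta_+-\Delta_-$ and $\Delta_\pm\le\eta/2$. Labeling one sentence drawn from $\mu$ gives a flip of a $p$-coin, a $\Delta_+$-coin or a $\Delta_-$-coin, whichever is needed.

Suppose first that $\hat p\in[a/2,1-a/2]$. By Fact 1, a $(\Delta_\pm/\eta)$-coin costs $O(1/\eta)$ expected labels. With probability $1/2$ flip the $(\Delta_+/\eta)$-coin, and otherwise flip the $(\Delta_-/\eta)$-coin and reverse the result. This is a $w$-coin for
$$w=\frac12+\frac{\Delta_+-\Delta_-}{2\eta},$$
and $p=w(\hat p+\eta)+(1-w)(\hat p-\eta)$. Lemma 2 then samples the annotator's count of positives with $O((1+m\eta^2)/\eta)$ expected labels.

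Suppose next that $\hat p<a/2$. Put $p^*=3a/4$, so that $p/p^*<3/4$. Draw $S^*\sim\mathrm{Bin}(m,p^*)$, which needs no labels. Keeping each of the $S^*$ successes with probability $p/p^*$ gives a $\mathrm{Bin}(m,p)$ count. If $S^*<\theta m$, the answer is NO whatever is kept. Otherwise we carry out the thinning by Fact 1, with $O(m)$ expected labels. This happens with probability at most $e^{-ma^2/8}$, so the expected cost is $O(1)$.

If $\hat p>1-a/2$, apply the same argument to the count of negatives. A NO requires more than $(1-\theta)m\ge am$ of them. ∎

### 3.3 Simulating a Strategy

The classifier need not be accurate on the rules that the strategy chooses. Algorithm 1 therefore audits it before every answer. A failed audit yields a correction, and there can be only $M$ of those.

**Algorithm 1: AuditAndAnswer.** The parameters are $\ell=\ln(2(M+1)/\delta)$ and $\eta=\sqrt{\ell/m}$. For each question $\mu$ of the strategy:

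1. If $\eta>a/16$, label $m$ sentences drawn from $\mu$, answer as the annotator would, and go to the next question.
2. *Audit.* Label $\lceil2\ell/\eta\rceil$ sentences drawn from $\mu$.
3. If $h$ is wrong on any of them, pass one such sentence to the classifier as a correction and return to step 2.
4. Answer by Lemma 3, using fresh randomness.

**Theorem 1.** *Consider any strategy that asks at most $b$ questions of the $m$-sample annotator. Suppose that we have an online classifier with a known mistake bound $M$ on $f$, and let $\delta\in(0,1/2]$. Algorithm 1, with a cutoff, produces a transcript within total variation distance $\delta$ of the true one. It uses*
$$O\Big((b+M)\sqrt{m\log\tfrac{M+1}{\delta}}\Big)$$
*labels in expectation, and never more than $O(1/\delta)$ times this bound.*

*Proof.* If $\eta>a/16$, then $m=O(\sqrt{m\ell})$, and step 1 is exact and within the budget. Assume that $\eta\le a/16$.

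Call an audit *due* if $\Pr_\mu[h\ne f]>\eta/2$ when it starts. Given the past, a due audit finds no error with probability at most $(1-\eta/2)^{2\ell/\eta}\le e^{-\ell}$. Every due audit that finds an error causes a correction. So the first due audit that finds no error, if there is one, is among the first $M+1$ due audits. Such an audit therefore exists with probability at most $(M+1)e^{-\ell}=\delta/2$.

Let the idealized procedure behave like Algorithm 1, except that it receives a true answer for free whenever a due audit finds no error. In every other case the hypothesis of Lemma 3 holds. Given the past, each answer thus has exactly the annotator's distribution, and the idealized transcript has exactly the right law.

There are at most $b+M$ audits, and each uses $O(\ell/\eta)=O(\sqrt{m\ell})$ labels. There are at most $b$ calls to Lemma 3, and each uses $O(1/\eta+m\eta)=O(\sqrt{m\ell})$ expected labels. Lemma 1 completes the proof. ∎

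For example, suppose that the positives are a union of $k$ out of $N$ rules. Any traversal for Darwin's coverage problem that asks $b\ge k\log N$ questions of this annotator can be run on $O(b\sqrt{m\log(2+k\log N)})$ labels instead. The distribution of the rules that it returns is preserved to any fixed accuracy.

Real labelings may have no small mistake bound. The worth of a question is then limited by how badly the available classifier does on the rule.

**Theorem 2.** *Let $f$ be arbitrary, let $h$ be any known classifier, and let $\nu=\Pr_\mu[h\ne f]$ be unknown. For $\delta\in(0,1/2]$, the answer to $\mu$ can be simulated within total variation distance $\delta$ using $O(\sqrt{m\log(1/\delta)}+m\nu)$ expected labels.*

*Proof.* Put $\ell=\ln(2/\delta)$ and $\eta_0=\sqrt{\ell/m}$. If $\eta_0>a/16$, use $m$ labels directly. Otherwise label $\lceil16\ell/\eta_0\rceil$ sentences drawn from $\mu$. Let $\hat\nu$ be the error rate of $h$ on them, and set $\eta=\max\{\eta_0,4\hat\nu\}$. The event $\nu>\eta/2$ requires both $\nu>\eta_0/2$ and $\hat\nu<\nu/2$. By the Chernoff bound, its probability is at most $e^{-\ell}=\delta/2$.

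If $\eta>a/16$, use $m=O(m\eta)$ labels directly. Otherwise run Lemma 3. Since $\eta^2\ge1/m$, its cost bound is at most $Cm\eta$ for a constant $C$. Stop it after $2Cm\eta/\delta$ labels. By Markov's inequality, the total variation distance is at most $\delta$.

Runs with $\nu\le\eta/2$ contribute $O(m\,\mathbb E\eta)=O(m\eta_0+m\nu)$ to the expected cost. The other runs have $\eta<2\nu$ and probability at most $\delta/2$, so they contribute $O(m\nu)$. ∎

### 3.4 Simulating a Label-Based Learner

We first make Example 1 precise.

**Lemma 4 (Pool test).** *Suppose that at least $3t/a$ seeds of each label are available. Given at most $t$ distinct non-seed sentences with predicted labels, two questions decide whether some prediction is wrong. The error probability is at most $2e^{-ma^2/(72t^2)}$. Each question covers at most $3t/a$ sentences.*

*Proof.* As the integer $s$ increases, $\theta s$ moves around the circle $\mathbb R/\mathbb Z$ in steps of length $a\le1/2$. It cannot jump over the arc $[1/4,3/4]$. So there is an integer $s\in[t/a,3t/a]$ for which the fractional part of $\theta s$ lies in this arc. Let $k=\lfloor\theta s\rfloor$.

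Pad the sentences predicted negative with seeds to form a set of size $s$ that contains exactly $k$ positive seeds. This is possible because $s-k\ge as\ge t$. If all these predictions are right, the precision is $k/s\le\theta-1/(4s)$. Otherwise it is at least $(k+1)/s\ge\theta+1/(4s)$.

Likewise, pad the sentences predicted positive to a set of size $s$ that has $k+1$ positives if all these predictions are right. This is possible because $t\le k+1\le s$. A wrong prediction lowers the precision to at most $k/s$.

By Hoeffding's inequality, each answer is misleading with probability at most $e^{-m/(8s^2)}$. ∎

Now take an algorithm that requests at most $q$ labels. We may assume that it never requests a seed and never repeats a request. Fix its random coins, so that it becomes a binary decision tree. Keep only the nodes reached by some member of $\mathcal F$, and let $n(v)$ be the number of members that reach $v$.

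Each internal node has a *heavy* child, which maximizes $n$. It may also have a *light* child, which is reached by at most $n(v)/2$ members. The label that leads to the heavy child is the *prediction* at $v$.

**Algorithm 2: PooledTraversal.** Starting at the root, repeat the following *stage* until a leaf is reached.

1. From the current node $v$, follow heavy children through $t$ internal nodes $v_1=v,v_2,\dots$, or through fewer if a leaf comes first. The *exits* are the light children of these nodes, in order, followed by the heavy child of the last one.
2. Build the tree of Fact 2 on the exits, with weights $n(\cdot)$, and descend it. Each branching asks whether some prediction at $v_1,\dots,v_i$ is wrong, for some $i$. Decide this by a pool test.
3. If the descent ends at the light child of $v_i$, ask about the single sentence of $v_i$. If its prediction was right after all, return to step 2.
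4. Move to the exit found.

**Theorem 3.** *Let $\mathcal F$ be $\sqrt m$-seeded, let $f\in\mathcal F$, and let $\delta\in(0,1/2]$. Any algorithm that requests at most $q$ labels can be simulated within total variation distance $\delta$ using*
$$O\Big(q\sqrt{\tfrac1m\log\tfrac{L+2}{\delta}}+L\Big)$$
*questions in expectation, and never more than $O(1/\delta)$ times this bound. Every question is a rule that lists at most $\sqrt m$ sentences.*

*Proof.* Put $D=L+2$, $\ell=\ln(12D/\delta)$ and $t=\lfloor(a/9)\sqrt{m/\ell}\rfloor$. If $t=0$, then $m=O(\ell)$, and $q$ single-sentence questions suffice. Otherwise run Algorithm 2. We have $3t/a\le\sqrt m$, and each pool test errs with probability at most $\beta=2e^{-\ell}=\delta/(6D)$.

Consider a stage that starts at a node $v$ on the true path of $f$. Let $u$ be the true exit, and let $d\le\log_2(n(v)/n(u))+2$ be its depth in the search tree. Every exit has depth at most $D$.

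With probability at least $1-d\beta\ge1/2$, a descent makes $d$ correct tests and ends the stage at $u$. So one descent uses at most $d+d\beta D\le2d$ tests in expectation, and the expected number of descents is at most $2$. The stage costs $O(d+1)$ expected questions.

If $u$ is the heavy exit, step 3 rejects every other exit, and the stage cannot end wrongly. If $u$ is light, the stage ends wrongly with probability at most $d\beta$.

The true path contains at most $L$ light exits, since each one at least halves $n(\cdot)$. It therefore consists of at most $q/t+L+1$ stages. Over these stages, the terms $\log_2(n(v)/n(u))$ sum to at most $L$. Hence $\sum d\le3L$ over the stages with a light exit, and $\sum(d+1)=O(q/t+L)$ over all stages.

Some stage ends wrongly with probability at most $3L\beta\le\delta/2$. Apply Lemma 1, with an idealized procedure that is moved to the true exit whenever this happens. ∎

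### 3.5 Theoretical Analysis of Identification

For identification, the additive term $M$ in Theorem 1 disappears, because every strategy must already ask about $L$ questions.

**Theorem 4 (Square-root law).** *For every finite class $\mathcal F$ with at least two members and every $m\ge1$,*
$$Q_m(\mathcal F)=\Omega\Big(\frac{Q_1(\mathcal F)}{\sqrt{m\lambda}}+L\Big).$$
*If $\mathcal F$ is $\sqrt m$-seeded, then also*
$$Q_m(\mathcal F)=O\Big(Q_1(\mathcal F)\sqrt{\frac\lambda m}+L\Big).$$
*The lower bound allows arbitrary questions, and so holds for every rule language. The upper bound uses only rules that list at most $\sqrt m$ sentences.*

*Proof.* With its coins fixed, a strategy with budget $b$ has at most $2^b$ possible outputs. Averaging over $f\in\mathcal F$ gives $2^b\ge\frac23|\mathcal F|$. Thus $Q_m=\Omega(L)$.

Repeat an optimal strategy a constant number of times and take the most frequent output, so that it succeeds with probability $0.9$. Apply Theorem 1 with $\delta=0.1$ and the majority-vote classifier, which has $M\le L$. We obtain
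$$Q_1=O\big((Q_m+L)\sqrt{m\lambda}\big)=O\big(Q_m\sqrt{m\lambda}\big).$$

For the upper bound, amplify an optimal label-based algorithm in the same way and apply Theorem 3 with $\delta=0.1$. ∎

The picture changes if the strategy writes down the list of $m$ sentences itself, with repetitions allowed. As before, the annotator says YES when at least $\theta m$ entries are positive. Let $Q_m^{\rm chosen}$ be the optimal budget in this model.

**Theorem 5.** *For every finite $1$-seeded class with at least two members, $Q_m^{\rm chosen}=\Theta(Q_1/m+L)$.*

*Proof.* A list can be evaluated with $m$ labels, and the counting bound still applies. This gives the lower bound.

For the upper bound, let $t=\lfloor am\rfloor$ and $k=\lceil\theta m\rceil$. A list that repeats one sentence returns its label, which suffices if $t=0$. Otherwise, pad up to $t$ predicted negatives with copies of seeds to form a list with $k-1$ predicted positives. Pad up to $t$ predicted positives to form a list with $k$ predicted positives. In each list, any wrong prediction changes the answer. This is a pool test without error, and Algorithm 2 then uses $O(Q_1/t+L)$ questions. ∎

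**Discussion.** Theorem 4 also bounds the annotator's effort in identification. With random samples, the annotator reads $mQ_m=\Omega(\sqrt{m/\lambda})\,Q_1$ sentences. So once $m$ is much larger than $\lambda$, verification requires more reading than direct labeling.

Verification can still save time if every interaction has an overhead. Let the overhead be $T\ge1$, measured in units of reading one sentence. Verification costs $(T+m)Q_m\ge2\sqrt{Tm}\,Q_m$, while labeling costs $(T+1)Q_1$. The saving is at most a factor $O(\sqrt{T\lambda})$, whichever $m$ is used. With chosen samples and $m=\lceil T\rceil$, Theorem 5 gives a saving of $\Theta(T)$ whenever $Q_1\ge TL$.

## 4 Tightness

The two bounds of Theorem 4 differ by a factor $\lambda$. We now show that neither can be improved by more than a constant factor.

**Theorem 6.** *Let $m$ be sufficiently large, and let $K$ be an integer with $m\le K\le e^{a^2m/3600}$. There are $\sqrt m$-seeded classes $\mathcal F_1$ and $\mathcal F_2$, both with $\lambda=\Theta(\log K)$, such that:*

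*(a) $Q_1(\mathcal F_1)=\Omega(\sqrt{m\lambda})\cdot Q_m(\mathcal F_1)$.*

*(b) $Q_1(\mathcal F_2)=O(\sqrt{m/\lambda})\cdot Q_m(\mathcal F_2)$, and $\log|\mathcal F_2|=o(Q_m(\mathcal F_2))$.*

In both classes there are up to $K$ things to find, so each must be found with high confidence. In the first class the labels pay for this confidence. In the second the questions do. We prove (a) here and defer (b) to the Appendix.

*Proof of (a).* Put
$$n=K^2,\qquad u=\lfloor\tfrac14\log_2K\rfloor,\qquad t=\big\lfloor\tfrac a{15}\sqrt{m/\ln K}\big\rfloor,\qquad B=ut.$$
Then $u\ge4$, $t\ge4$, $B\le K$ and $B=\Theta(\sqrt{m\log K})$.

The corpus has $n$ blocks of $B$ sentences, together with as many seeds as needed. A block is *empty* if it has no positives and *occupied* if it has exactly $u$. The class $\mathcal F_1$ consists of the labelings in which at most $K$ blocks are occupied and the rest are empty. We have $2^K\le|\mathcal F_1|\le(n2^B+1)^K$, so $\lambda=\Theta(\log K)$.

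*Questions.* Let $s=\lceil2B/a\rceil$. Pad a block with seeds to size $s$, using exactly $\lfloor\theta s-u/2\rfloor$ positive seeds. The precision is below $\theta$ if the block is empty and above $\theta$ if it is occupied. In both cases the margin is at least $u/(4s)\ge a/(12t)$. The answer is wrong with probability at most $e^{-ma^2/(72t^2)}\le K^{-3}$.

Ask this question for every block, and give up if more than $K$ answers are YES. Otherwise ask about each sentence of the accepted blocks. This succeeds with probability at least $1-1/K$. Hence $Q_m\le n+KB\le2n$.

*Labels.* Occupy each block independently with probability $\pi=1/(100K)$, placing its $u$ positives uniformly at random. The resulting labeling is in $\mathcal F_1$ with probability at least $0.99$. If $Q_1\le nB/4$, then some deterministic algorithm with $nB/4$ labels identifies this random labeling with probability above $0.6$.

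Given the labels seen, the blocks are still independent. Consider a block in which at most $B/2$ sentences were labeled, all of them negative. If it is occupied, this observation has probability at least
$$\Big(\frac{B/2-u}{B}\Big)^u\ge4^{-u}\ge K^{-1/2}.$$
Its posterior probability of being occupied thus lies between $\pi K^{-1/2}$ and $\pi$. Any guess for this block is right with probability at most $1-\pi K^{-1/2}$.

With probability at least $0.99$, positives are seen in at most $K$ blocks. There are then at least $n/2-K\ge n/4$ blocks of the kind just described. The success probability is therefore at most
$$0.01+\exp\big(-\tfrac n4\pi K^{-1/2}\big)=0.01+e^{-\sqrt K/400}.$$
For large $K$ this is a contradiction. So $Q_1>nB/4$, and $Q_1/Q_m\ge B/8$. ∎

## 5 Related Work

**Weak supervision.** Snorkel [24] combines noisy rules written by experts. Darwin [12] and the interactive method of Boecking et al. [7] ask people to verify generated rules. Karamanolakis et al. [19] mix feedback on rules with feedback on instances. These works compare the two kinds of feedback empirically. The analysis in [12] concerns the coverage achieved by one traversal under a model of classifier scores, and does not compare questions with labels.

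**Richer queries.** Subset and equivalence queries [2], class-conditional queries [5], comparison queries [18] and region queries [20] can all be much stronger than labels. Their oracles are exact. Sampling is a standard way to simulate equivalence queries [2] and active statistical queries [4], and applied directly it costs $m$ labels per question.

Our audit follows Angluin's sampling test [2]. Charging the expensive rounds to an online learner is also the idea behind private multiplicative weights [15]. Following the majority's path is familiar from the theory of specifying sets [16].

**Group testing.** Gerbner et al. [13] study noiseless tests that report whether a set contains a given fraction of defectives. Logarithmic overheads for finding many items under noise appear in Feige et al. [11]. The proof of Theorem 6(b) is a change-of-measure argument in that tradition. Those works treat particular search problems, whereas Theorem 4 treats all finite seeded classes.

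**Exact simulation.** Lemma 3 rests on Huber's linear Bernoulli factory [17]. Rejection sampling with coins of unknown bias is used by Mossel and Peres [22] and by Dughmi et al. [10]. Nacu and Peres [23] construct fast factories for general analytic functions. Ben-David and Blais [6] convert between noisy copies of a bit at a cost quadratic in the bias, which is the scaling of Lemma 2.

Correcting a classifier's estimate with a few labels is the difference estimator of survey sampling [9], and it underlies prediction-powered inference [1]. Sample amplification [3] produces approximate extra samples from given ones. Our simulation needs an exact sample at a cost that is controlled uniformly in $m$. Lemmas 2 and 3 provide this.

## 6 Conclusion

For identifying a labeling from a seeded class, a rule verified from $m$ random sentences is worth $\sqrt m$ labels, up to a factor $O(\sqrt{\log\log|\mathcal F|})$ in either direction, until the counting bound takes over. Both extremes occur. No grammar or traversal can exceed the upper limit, while choosing the displayed sentences raises the worth to $\Theta(m)$.

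The results are asymptotic in $m$, and the constants are too large to predict what happens at $m=5$. The model also excludes annotators who judge a rule from its wording, using knowledge that the sample does not contain. One intermediate case remains open: a system that can inspect the random sample but cannot choose it.

## References

[1] A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. *Science*, 2023.

[2] D. Angluin. Queries and concept learning. *Machine Learning*, 1988.

[3] B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. *ICML*, 2020.

[4] M.-F. Balcan, V. Feldman. Statistical active learning algorithms. *NIPS*, 2013.

[5] M.-F. Balcan, S. Hanneke. Robust interactive learning. *COLT*, 2012. arXiv:1111.1422.

[6] S. Ben-David, E. Blais. A tight composition theorem for the randomized query complexity of partial functions. *FOCS*, 2020.

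[7] B. Boecking, W. Neiswanger, E. Xing, A. Dubrawski. Interactive weak supervision: learning useful heuristics for data labeling. *ICLR*, 2021. arXiv:2012.06046.

[8] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[9] W. Cochran. *Sampling Techniques*, 3rd ed. Wiley, 1977.

[10] S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

[11] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Computing*, 1994.

[12] S. Galhotra, B. Golshan, W.-C. Tan. Adaptive rule discovery for labeling text data. arXiv:2005.06133, 2020.

[13] D. Gerbner, B. Keszegh, D. Pálvölgyi, G. Wiener. Density-based group testing. In *Information Theory, Combinatorics, and Search Theory*. Springer, 2013.

[14] E. Gilbert, E. Moore. Variable-length binary encodings. *Bell System Technical Journal*, 1959.

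[15] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

[16] T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

[17] M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 2016.

[18] D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. *FOCS*, 2017. arXiv:1704.03564.

[19] G. Karamanolakis, D. Hsu, L. Gravano. Interactive machine teaching by labeling rules and instances. arXiv:2409.05199, 2024.

[20] V. Kontonis, M. Ma, C. Tzamos. Active learning with simple questions. *COLT*, 2024.

[21] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.

[22] E. Mossel, Y. Peres. New coins from old: computing with unknown bias. *Combinatorica*, 2005.

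[23] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.

[24] A. Ratner, S. Bach, H. Ehrenberg, J. Fries, S. Wu, C. Ré. Snorkel: rapid training data creation with weak supervision. *PVLDB*, 2017.

## Appendix: Proof of Theorem 6(b)

The corpus has $n=K^2$ ordinary sentences and $\lceil\sqrt m\rceil$ seeds of each label. The class $\mathcal F_2$ consists of the labelings with at most $K$ ordinary positives. Then $Q_1\le n$, $L=\Theta(K\log K)$ and $\lambda=\Theta(\log K)$.

Put $\tau=\sqrt{(\ln K)/m}\le a/4$ and $\gamma=a/400$. We show that $Q_m>\gamma n\tau$. This proves both claims, since $m\le K$ implies $n\tau\ge K^{3/2}$.

Suppose that some strategy succeeds with budget $b\le\gamma n\tau$. Fix a labeling $f$ with exactly $K-1$ ordinary positives. For an ordinary negative sentence $i$, let $f+i$ be the labeling in which $i$ is also positive. Write $P_f$ for the law of the strategy's coins and transcript under $f$.

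**Most sentences receive little evidence.** Call a question $\mu$ *central* if $\mu(f)\in[a/2,1-a/2]$, and *extreme* otherwise. Define
$$Z_i=\sum\ln\frac{\Pr_f[\text{observed answer to }\mu]}{\Pr_{f+i}[\text{observed answer to }\mu]},$$
where the sum is over the central questions asked that have $\mu(i)\le\tau$.

For such a question, let $p=\mu(f)$ and $p'=p+\mu(i)\in[a/2,1-a/4]$. The answer is a function of $m$ independent bits. By the data-processing inequality [8], the conditional expectation of its term under $f$ is at most
$$m\,\mathrm{KL}(p\,\|\,p')\le\frac{m\,\mu(i)^2}{p'(1-p')}\le\frac{8m\,\mu(i)^2}{a}.$$
For each question, the values $\mu(i)^2$ with $\mu(i)\le\tau$ sum to at most $\tau$. Hence $\sum_i\mathbb E_fZ_i\le8bm\tau/a$.

The variable $e^{-Z_i}$ is a product of conditional likelihood ratios, so $\mathbb E_fe^{-Z_i}=1$. Since $\max\{z,0\}\le z+e^{-z}$ for all $z$,
$$\sum_i\mathbb E_f\max\{Z_i,0\}\le n+\frac{8bm\tau}a\le n+\frac{8\gamma n\ln K}a.$$

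Call $i$ *examined* if $Z_i>\frac12\ln K$ or if some question has $\mu(i)>\tau$. A question gives weight above $\tau$ to at most $1/\tau$ sentences. By Markov's inequality, the expected number of examined sentences is at most
$$\gamma n+\frac{2n}{\ln K}+\frac{16\gamma n}a\le\frac n{10}$$
for large $K$.

**Extreme questions are uninformative.** The *typical* answer to an extreme question is NO if $\mu(f)<a/2$ and YES if $\mu(f)>1-a/2$. Under $f$, and under $f+i$ when $\mu(i)\le\tau$, the precision lies on the typical side of $\theta$ by at least $a/4$. The answer is therefore typical with probability at least $1-e^{-ma^2/8}\ge1-K^{-3}$.

Let $G$ be the event that the output is $f$ and that all extreme questions receive typical answers. Since $b\le K^2$, we have $P_f(G)\ge2/3-1/K\ge0.6$. Therefore
$$\sum_iP_f(G,\ i\text{ not examined})\ge0.6\,(n-K+1)-\frac n{10}\ge\frac n3.$$

**Change of measure.** Take a run in $G$ in which $i$ is not examined, and consider the ratio of its probabilities under $f+i$ and under $f$. The central questions contribute a factor $e^{-Z_i}\ge K^{-1/2}$. The extreme questions contribute at least $(1-K^{-3})^b\ge1/2$. Hence
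$$\sum_iP_{f+i}(\text{the output is }f)\ge\frac n{6\sqrt K}.$$

Sum this inequality over all $\binom n{K-1}$ choices of $f$. On the left, each labeling with $K$ ordinary positives contributes at most $1$, because its terms are probabilities of distinct outputs. Thus
$$\binom n{K-1}\frac n{6\sqrt K}\le\binom nK\le\binom n{K-1}\frac nK.$$
This gives $\sqrt K\le6$, a contradiction for large $K$. ∎
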